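# Support Recovery of More Sources than Sensors by Greedy Block Coordinate Descent: A Sharp Threshold for $\ell_{2,1}$ Regularization

Claude

*Autonomous unpublished manuscript*

We show that $\ell_{2,1}$-regularized least squares, the problem solved by greedy block coordinate descent (GBCD), can locate far more sources than there are sensors. We consider an $m\times N$ matrix with independent uniformly random complex unit columns, $K$ independent Gaussian sources of comparable powers, $L$ snapshots, white noise, and a random perturbation of the matrix. We assume $K/m\to\infty$, $L/m\to\infty$, and $N\ge 2K$. If an explicit quantity $\Theta$ has a limit below 1, a suitable regularization parameter gives the exact support with probability tending to 1. If the powers are equal and $\Theta$ has a finite limit above 1, every deterministic parameter fails. Without noise or perturbation, and with $L/K\to\infty$, the threshold is $K=m^2/(2\log N)$. We also give sparse linear arrays on which every subset of $m^2-m+1$ grid directions is recovered, provided that the noise is strong enough and the snapshots are numerous enough.

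## 1. Introduction

Wei, Yuan, and Ling [1] proposed GBCD for direction of arrival (DOA) estimation. An array of $m$ sensors records $L$ snapshots of $K$ sources, which lie among $N$ candidate directions. Under total perturbations, the model is

$$Y=BX+W,\qquad A=B+E. \tag{1}$$

Only $Y\in\mathbb C^{m\times L}$ and $A\in\mathbb C^{m\times N}$ are known, and $A$ has unit columns. The task is to find the set $\Gamma$ of the $K$ nonzero rows of $X$. GBCD does so by minimizing the group Lasso objective

$$F(Z)=\tfrac12\|Y-AZ\|_F^2+\lambda\|Z\|_{2,1}, \tag{2}$$

where $\|Z\|_{2,1}$ is the sum of the Euclidean norms of the rows.

Li [2] studied support recovery by GBCD through the near orthogonality of the columns of $A$, under the restricted isometry condition $\delta_{K+1}<(\sqrt{4K+1}-1)/(2K)$. That condition concerns arbitrary source waveforms, while the experiments in [2] use uncorrelated sources and many more snapshots than sensors. We ask how many sources (2) can locate in the latter situation.

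All guarantees for (2) and its constrained form that we know require $K\le m$. This includes restricted isometry conditions and the average-case analyses [3, 4]. It also includes the threshold of Obozinski, Wainwright, and Jordan [5], which concerns fixed $L$. The limitation looks natural, because for $K>m$ the matrix $X$ is not determined even when $\Gamma$ is known. Nearly quadratic numbers of sources have been reached by other estimators, built on a model for the covariance of $Y$. These are the covariance Lasso [6], nonnegative least squares and maximum likelihood [7], and sparse Bayesian learning [8].

In this paper, we prove that (2) itself reaches the quadratic regime, and we find its exact threshold in the random model of Section 2, where $K/m\to\infty$ and $L/m\to\infty$. For example, with equal powers and $W=E=0$, the threshold is

$$m^2=2K\log N+\frac{2K^2}{L}\left(\sqrt{\log N}+\sqrt{\log K}\right)^2. \tag{3}$$

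Theorem 7 gives the recovery condition with noise, matrix perturbation, and comparable powers. Theorems 9 and 10 give the converse for deterministic $\lambda$. Theorem 12 treats a deterministic array at low signal-to-noise ratio.

The reason for this behavior is that (2) fits a combination of the matrices $a_ia_i^*$ to the square root of $YY^*$. When $K\gg m$, the sources make $YY^*$ nearly a multiple of the identity, where the square root is nearly linear. The relevant near orthogonality is then that of the matrices $a_ia_i^*$, which lie in a space of dimension $m^2$.

We start from the covariance form of (2), due to Steffens, Pesavento, and Pfetsch [9]; see also [10]. We combine it with Wainwright's primal-dual witness method [11] and a leave-one-out argument in the spirit of [12]. The expressions $2K\log N$ and $(\sqrt{\log N}+\sqrt{\log K})^2$ are familiar from regression with one response [11, 13].

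We use the following notation. The columns of $A$ and $B$ are $a_i$ and $b_i$, the rows of $X$ are $x^i$, and $P_i=a_ia_i^*$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\langle Q,Q'\rangle=\operatorname{Re}\operatorname{tr}(Q^*Q')$. The traceless part of $Q$ is $Q^\circ=Q-(\operatorname{tr}Q/m)I$. We put $R=YY^*$ and $\ell=\log N$.

Limits are taken as $m\to\infty$. For random quantities, $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds, uniform in all indices, that hold on an event of probability tending to 1. We write $o_F(\cdot)$ for such a bound in Frobenius norm.

## 2. Problem Formulation

We first recall the algorithm.

> **Algorithm 1: GBCD [1].** Input: $A$, $Y$, $\lambda>0$, $0<\beta\le1$. Start from $Z=0$ and repeat:
>
> (1) For every $i$, compute $q^i=z^i+\beta a_i^*(Y-AZ)$ and $\tilde z^i=(1-\lambda\beta/\|q^i\|)_+\,q^i$.
>
> (2) Choose $i$ maximizing $\|\tilde z^i-z^i\|$ and replace $z^i$ by $\tilde z^i$.

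We say that $\Gamma$ is *recovered* if (2) has a unique minimizer, its support is $\Gamma$, and for every $\beta\in(0,1]$ the GBCD iterates have support $\Gamma$ from some iteration on.

Our model is as follows. The set $\Gamma$ is deterministic, all parameters may depend on $m$, and all the random variables listed are independent.

**(M1)** The vectors $a_i$ and $e_i$ are uniform on the unit sphere of $\mathbb C^m$. The true columns are $b_i=\sqrt\kappa\,a_i+\sqrt{1-\kappa}\,e_i$, where $\kappa\le1$ is bounded away from zero.

**(M2)** For $i\in\Gamma$, the entries of $x^i$ are $\mathcal{CN}(0,p_i/L)$, and $\max p_i/\min p_i$ is bounded. The entries of $W$ are $\mathcal{CN}(0,\sigma^2/L)$ with $\sigma\ge0$. We scale $Y$ and $\lambda$ so that $\sum_{i\in\Gamma}p_i/m+\sigma^2=1$.

**(M3)** $K/m\to\infty$, $L/m\to\infty$, and $N\ge2K$.

The case $\kappa=1$ means $E=0$. Define

$$\rho=\kappa\min_{i\in\Gamma}p_i,\qquad s^2=\frac1L+\frac{1-\kappa^2}{m^2}\sum_{i\in\Gamma}p_i^2,$$

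$$\Theta=\frac{2K\log N}{m^2}+\frac{2s^2}{\rho^2}\left(\sqrt{\log N}+\sqrt{\log K}\right)^2. \tag{4}$$

If $\Theta=O(1)$, then

$$\rho\le\frac mK\to0,\quad K\ell=O(m^2),\quad \frac{\ell}{L}=O(\rho^2),\quad \ell=o(m),\quad K=o(m^2). \tag{5}$$

In this case, almost surely, $R\succ0$ and the matrices $P_i$, $i\in\Gamma$, are linearly independent.

For $g\in\mathbb R^N$ and $U\succ0$, put

$$U(g)=\lambda I+\sum_jg_jP_j,\qquad f(U)=\operatorname{tr}(U^{-1}R)+\operatorname{tr}U,\qquad M(U)=U^{-1}RU^{-1}.$$

The gradient of $f$ is $I-M(U)$. Its second derivative in a Hermitian direction $D$ is $2\operatorname{tr}(U^{-1}DU^{-1}DU^{-1}R)$. Thus $f$ is convex, and strictly so if $R\succ0$. If the eigenvalues of $R,U,U'$ lie between two positive constants, then

$$\langle M(U')-M(U),\,U-U'\rangle\ge c\|U-U'\|_F^2 \tag{6}$$

for a constant $c>0$. On the same set, $M(\cdot)$ is Lipschitz in both the spectral and the Frobenius norm.

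**Lemma 1** (see [9]). *The minimizers $\widehat X$ of (2) correspond bijectively to the minimizers of $f(U(g))$ over $g\ge0$. With $U=U(g)$, the correspondence is*

$$g_j=\|\widehat x^j\|,\qquad \widehat x^j=g_ja_j^*U^{-1}Y,\qquad Y-A\widehat X=\lambda U^{-1}Y.$$

*A vector $g\ge0$ is a minimizer if and only if $a_j^*M(U)a_j\le1$ for all $j$, with equality whenever $g_j>0$. All minimizers have the same $M(U)$.*

*Proof.* Insert $\|z^j\|=\min_{g_j\ge0}(\|z^j\|^2/g_j+g_j)/2$ in (2), with $0/0=0$, and minimize over $Z$ first. This gives the displayed formulas and the value $\lambda(f(U(g))-m\lambda)/2$. The optimality condition follows from convexity. The residual is unique because the squared norm is strictly convex, and the residual determines $M(U)$. □

**Lemma 2.** *Let $P_i$, $i\in\Gamma$, be linearly independent, and let $g\ge0$ have support $\Gamma$. Suppose that $a_j^*M(U(g))a_j$ equals $1$ for $j\in\Gamma$ and is less than $1$ for $j\notin\Gamma$. Then $\Gamma$ is recovered, provided that $R\succ0$.*

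*Proof.* By Lemma 1, $g$ is a minimizer and every minimizer is supported in $\Gamma$. Strict convexity and linear independence give uniqueness. Let $\widehat X$ be the corresponding minimizer of (2).

Since $\beta\le1$ and the columns have unit norm, a GBCD step lowers $F$ by at least $\max_i\|\tilde z^i-z^i\|^2/(2\beta)$. Hence the iterates are bounded and this maximum tends to zero. Every limit point is fixed by all row updates and therefore minimizes $F$. So the iterates converge to $\widehat X$, and the rows in $\Gamma$ are eventually nonzero.

For $j\notin\Gamma$ we have $\|a_j^*(Y-A\widehat X)\|<\lambda$, so eventually $\tilde z^j=0$. From then on, row $j$ either keeps its value or becomes zero. Since it converges to zero, it is eventually zero. □

**Lemma 3** (near orthogonality of rank-one matrices). *Let $u,v$ be independent uniform unit vectors, and let $Q,Q'$ be fixed matrices. Then*

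$$\mathbb E|u^*Q^\circ u|^2\le\|Q\|_F^2/m^2,\qquad \mathbb E|u^*Qv|^2=\|Q\|_F^2/m^2. \tag{7}$$

*Let $\Pi$ be the orthogonal projection onto a fixed real subspace of matrices of dimension at most $K$. For an absolute constant $C$, with probability $1-O(N^{-2})$,*

$$|u^*Q^\circ u|+|u^*Qv|\le C\|Q\|\sqrt{\ell/m}, \tag{8}$$

$$\|\Pi(Quu^*Q')\|_F+\|\Pi(Quv^*Q')\|_F\le C\|Q\|\|Q'\|\left(\frac{\sqrt K}m+\sqrt{\frac\ell m}\right). \tag{9}$$

*Proof.* The identities $\mathbb E\,uu^*=I/m$ and $\mathbb E|u^*Qu|^2=(|\operatorname{tr}Q|^2+\|Q\|_F^2)/(m(m+1))$ give (7).

Take $\|Q\|=\|Q'\|=1$, and apply (7) to each coordinate in an orthonormal basis of the subspace. The projections of $Quv^*Q'$ and $Q(uu^*-I/m)Q'$ have mean squared norm at most $K/m^2$. Also $\|QQ'/m\|_F\le m^{-1/2}$.

The left sides of (8) and (9) are Lipschitz in $(u,v)$ with an absolute constant. Such a function exceeds its mean by $x$ with probability at most $2e^{-cmx^2}$ [14, Chapter 5]. Take $x$ to be a large multiple of $\sqrt{\ell/m}$. □

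Call a traceless Hermitian matrix $Q$ *flat* if

$$\|Q\|_F=O(\rho m/\sqrt\ell),\qquad \|Q\|=o(\rho m/\ell).$$

**Lemma 4.** *In (a) and (b), assume (M1) and (5), and let $J$ be a deterministic set of $n\ge1$ indices.*

*(a) If the matrices $Q_j$ are flat and each $Q_j$ is independent of $a_j$, then*

$$\max_{j\in J}|a_j^*Q_ja_j|\le\frac{\sqrt{2\log n}}m\max_{j\in J}\|Q_j\|_F+o(\rho).$$

*(b) If $Q$ is flat and independent of $(a_j)_{j\in J}$, then*

$$\max_{j\in J}a_j^*Qa_j=\frac{\sqrt{2\log n}}m\|Q\|_F+o(\rho).$$

*(c) If $Q\ne0$ is fixed, traceless, and Hermitian, and $z\sim\mathcal{CN}(0,I)$, then $\mathbb P(z^*Qz>0)\ge1/36$.*

*Proof.* Write $a_j=z_j/\|z_j\|$ with $z_j\sim\mathcal{CN}(0,I)$. Since $\ell=o(m)$, we have $\|z_j\|^2=(1+o(1))m$ for all $j$. If $Q$ has eigenvalues $\mu_k$ with sum zero, then $\xi=z^*Qz$ satisfies

$$\log\mathbb Ee^{y\xi}=\sum_k\big(-y\mu_k-\log(1-y\mu_k)\big),\qquad |y|\|Q\|<1. \tag{10}$$

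This is at most $y^2\|Q\|_F^2/(2(1-|y|\|Q\|))$. The Chernoff bound gives

$$\mathbb P\big(|\xi|>\sqrt{2x}\,\|Q\|_F+x\|Q\|\big)\le2e^{-x}.$$

Taking $x=\log n+\sqrt\ell$ and a union bound proves (a).

For (b), condition on $Q$ and pass to a subsequence on which $\sqrt\ell\|Q\|_F/(\rho m)$ and $(\log n)/\ell$ converge. If either limit is zero, use (a). Otherwise $\sqrt\ell\|Q\|/\|Q\|_F\to0$, and (10) gives

$$\ell^{-1}\log\mathbb E\exp\big(y\sqrt\ell\,\xi/\|Q\|_F\big)\to y^2/2\qquad(y\in\mathbb R).$$

By the Gärtner–Ellis theorem [15], $\mathbb P(\xi>x\sqrt{2\ell}\|Q\|_F)=N^{-x^2+o(1)}$ for each fixed $x>0$. If $x^2<\lim(\log n)/\ell$, one of the $n$ independent trials exceeds this level with probability tending to 1. Together with (a), this proves (b).

For (c), (10) gives $\mathbb E\xi^4\le9(\mathbb E\xi^2)^2$. By Hölder's inequality, $\mathbb E\xi_+=\mathbb E|\xi|/2\ge(\mathbb E\xi^2)^{1/2}/6$. The Cauchy–Schwarz inequality finishes the proof. □

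## 3. The Recovery Condition

In this section, we first estimate the sample covariance, then describe the solution restricted to $\Gamma$, and finally derive the recovery condition. We assume (M1)–(M3) and $\Theta=O(1)$ throughout. Sums over $i$ run over $\Gamma$.

Let $S=\sum_ip_ib_ib_i^*+\sigma^2I$. For a deterministic $\tau=O(\rho)$, define

$$g_i^0=\frac{\kappa p_i-\tau}2,\qquad V=\sum_ig_i^0P_i^\circ,\qquad H=R^\circ-2V,\qquad \omega^2=s^2+\frac{K\tau^2}{m^2}. \tag{11}$$

The number $\tau$ will act as a threshold on the source powers, and $\omega=O(\rho/\sqrt\ell)$ as the noise level.

**Lemma 5.** *The following estimates hold.*

*(a) $\|V\|+\|S-I\|=O(\rho\sqrt{K/m})$ and $\|R-S\|=O(\sqrt{m/L})$. Both bounds are $o(1)$ and $O(\rho\sqrt{m/\ell})$. Also $\operatorname{tr}R/m=1+o(\rho)$.*

*(b) $\|\sum_{i\in J}P_i\|=O\big(1+\frac{|J|}m\log\frac{eK}{|J|}\big)$ simultaneously for all nonempty $J\subseteq\Gamma$.*

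*(c) $H$ is flat, $\|H\|_F=m\omega+o(\rho m/\sqrt\ell)$, and $\mathbb E\|H\|_F^2=O(\rho^2m^2/\ell)$.*

*(d) $\sum_i|a_i^*Ha_i-\tau|=o(\rho K)$.*

*Proof.* Given $A$ and $B$, the columns of $\sqrt L\,Y$ are independent $\mathcal{CN}(0,S)$ vectors. Hence

$$R=S^{1/2}GS^{1/2},\qquad G=\frac1L\sum_{l=1}^Lz_lz_l^*,$$

with standard Gaussian vectors $z_l$ independent of $A,B$. For Hermitian $Q$ depending only on $A,B$,

$$\mathbb E\big[\langle Q,R-S\rangle^2\mid A,B\big]\le\|S\|^2\|Q\|_F^2/L. \tag{12}$$

We use two standard consequences of Bernstein's inequality on a net [14, Section 4.6]. Let $v_1,\dots,v_n\in\mathbb C^m$ be independent, isotropic, and uniformly sub-Gaussian. If $n\ge m$ and the real weights $|c_k|\le1$ are fixed, then

$$\Big\|\sum_kc_k(v_kv_k^*-I)\Big\|=O(\sqrt{mn}). \tag{13}$$

For every $n$, we have $\|\sum_kv_kv_k^*\|\le C(m+n+x)$ with probability at least $1-2e^{-x}$.

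Applying (13) to $\sqrt m\,a_i$, $\sqrt m\,b_i$, and $z_l$ gives the norm bounds in (a), whose sizes follow from (5) and (M3). The variable $\operatorname{tr}S/m$ has mean 1 and variance $O(\rho^2K/m^2)=o(\rho^2)$. With (12) for $Q=I/m$, this completes (a). For (b), take $x=m+|J|\log(eK/|J|)$ and a union bound.

Next write

$$H=(R-S)^\circ+\sum_iH_i,\qquad H_i=\big(p_ib_ib_i^*-(\kappa p_i-\tau)P_i\big)^\circ.$$

Since $a_i^*e_i=o(1)$ by (8),

$$\|H_i\|_F^2=\tau^2+(1-\kappa^2)p_i^2+o(\rho^2),\qquad a_i^*H_ia_i=\tau+o(\rho). \tag{14}$$

By (a) and (13), $(R-S)^\circ=G^\circ+o_F(m/\sqrt L)$.

List the matrices $H_i$ and $(z_lz_l^*)^\circ/L$ as $T_1,\dots,T_{K+L}$. They are independent, and their laws are invariant under unitary conjugation. They are therefore centered and isotropic in the space of traceless Hermitian matrices. Consequently,

$$\mathbb E\Big(\sum_{k\ne l}\langle T_k,T_l\rangle\Big)^2\le\frac2{m^2-1}\Big(\sum_k\mathbb E\|T_k\|_F^2\Big)^2.$$

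Here $\sum_k\mathbb E\|T_k\|_F^2=O(\rho^2m^2/\ell)$, so the off-diagonal sum is $o(\rho^2m^2/\ell)$. By (14) and the law of large numbers, $\sum_k\|T_k\|_F^2=m^2\omega^2+o(\rho^2m^2/\ell)$. This gives the formula for $\|H\|_F$.

Flatness now follows from (a). The expectation bound follows from $\mathbb E\|R-S\|_F^2=\mathbb E(\operatorname{tr}S)^2/L\le4m^2/L$ and $\mathbb E\|\sum_iH_i\|_F^2=O(\rho^2K)$.

Finally, (7) shows that $a_i^*(\sum_{j\ne i}H_j)a_i$ has second moment $O(\rho^2K/m^2)=o(\rho^2)$. By (12), $a_i^*(R-S)^\circ a_i$ has conditional second moment $O(1/L)=o(\rho^2)$. Markov's inequality and (14) give (d). □

Now suppose that $\tau/\rho\to t\in(-1,1]$, and set

$$\lambda=1-\frac1{2m}\sum_i(\kappa p_i-\tau). \tag{15}$$

Then $\lambda$ is bounded and bounded away from zero. Put $d=\min\{0,(\rho-\tau)/2\}$. Thus $d=o(\rho)$, and eventually $d=0$ if $t<1$. Choose a constant $c_0\ge1$ with

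$$c_0\rho\ge\max_ig_i^0+\omega\sqrt{2\ell}+\rho.$$

We temporarily confine the weights to a box:

$$\mathcal K=\{U(g)\succ0:\ g_j=0\text{ for }j\notin\Gamma,\ \ d\le g_i\le c_0\rho\text{ for }i\in\Gamma\}.$$

Let $U=U(g)$ minimize $f$ on $\mathcal K$, and put

$$M=M(U),\qquad \widehat\tau=1-\operatorname{tr}M/m.$$

For $i\in\Gamma$, let $Y_i=Y-b_ix^i$ and $R_i=Y_iY_i^*$. Let $U_i$ solve the same problem with $R_i$ in place of $R$ and with the $i$th weight fixed at zero. Put

$$M_i=U_i^{-1}R_iU_i^{-1},\qquad \zeta_i=a_i^*M_i^\circ a_i.$$

These minimizers exist and are unique almost surely. The matrices $U_i,M_i$ are independent of $(a_i,e_i,x^i)$, and $M$ is independent of $(a_j)_{j\notin\Gamma}$.

**Lemma 6.** *For all $i\in\Gamma$,*

$$a_i^*Ma_i-1=\kappa p_i-\widehat\tau+\zeta_i-2g_i+o(\rho). \tag{16}$$

*We have $\widehat\tau\ge\tau-o(\rho)$, and $\widehat\tau=\tau+o(\rho)$ if $t<1$. The matrices $M^\circ$ and $M_i^\circ$ are flat and equal $H+o_F(\rho m/\sqrt\ell)$. Moreover,*

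$$\max_{i\in\Gamma}|\zeta_i|\le\omega\sqrt{2\log K}+o(\rho), \tag{17}$$

$$\max_{j\notin\Gamma}a_j^*Ma_j=1-\widehat\tau+\omega\sqrt{2\ell}+o(\rho). \tag{18}$$

*With probability tending to 1, $g_i<c_0\rho$ for all $i$.*

*Proof.* By Lemma 5(a,b) and $\rho K\le m$, all matrices $U(g)$ with weights in the box have eigenvalues between two positive constants, and so does $R$. Thus (6) and the Lipschitz bounds apply.

*Step 1: approximation in Frobenius norm.* By (15), $U(g^0)=I+V\in\mathcal K$. Lemma 5(a) gives $\|V\|_F=O(\rho\sqrt K)$ and $\|V\|+\|R-I\|=o(1)$. Expanding the inverses yields

$$M(I+V)=R-2V+o_F(\rho\sqrt K)=I+H+o_F(\rho\sqrt K).$$

Let $h=g-g^0$ and $D=U-I-V=\sum_ih_iP_i$. Since $|h_i|=O(\rho)$, Lemma 5(d) gives

$$\langle H,D\rangle=\tau\operatorname{tr}D+o(\rho^2K).$$

Use (6), the optimality of $U$, and $|\operatorname{tr}D|\le\sqrt m\|D\|_F$. As $m=o(K)$,

$$c\|D\|_F^2\le\langle M(I+V)-I,D\rangle\le o(\rho\sqrt K)\|D\|_F+o(\rho^2K).$$

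Therefore

$$U=I+V+o_F(\rho\sqrt K),\qquad M=I+H+o_F(\rho\sqrt K). \tag{19}$$

*Step 2: removal of one source.* Fix $i$, and put $T=U_i^{-1}$ and $w=Y_i(x^i)^*$. Then

$$\Delta:=R-R_i=\|x^i\|^2b_ib_i^*+b_iw^*+wb_i^*.$$

Condition on the noise and on the variables with indices other than $i$. The vector $w$ is $\mathcal{CN}(0,p_iR_i/L)$. Thus $w=\gamma R_i^{1/2}v$, where $v$ is a uniform unit vector independent of $a_i,e_i$. Chi-square tail bounds give, for all $i$,

$$\|x^i\|^2=(1+o(1))p_i,\qquad \gamma=O(\sqrt{\rho m/L}).$$

Since $\|Y-Y_i\|=O(\sqrt\rho)$, we also have $\|\Delta\|+\|R_i-I\|=o(1)$.

Let $\widetilde U=U_i+g_iP_i\in\mathcal K$. The Sherman–Morrison formula gives $\widetilde U^{-1}=T-g_iTP_iT+o_F(\rho)$. Hence

$$M(\widetilde U)=M_i+T\Delta T-g_i(TP_iM_i+M_iP_iT)+o_F(\rho). \tag{20}$$

The matrix $D_i=U-\widetilde U$ lies in the span of $P_j$, $j\in\Gamma\setminus\{i\}$. Let $\Pi_i$ project onto this span. The optimality of $U$ gives $\langle I-M,D_i\rangle\le0$. Since $U_i+D_i=U-g_iP_i$ is feasible for the problem defining $U_i$, we also have $\langle I-M_i,D_i\rangle\ge0$. By (6),

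$$c\|D_i\|_F^2\le\langle M(\widetilde U)-M,D_i\rangle\le\langle M(\widetilde U)-M_i,D_i\rangle.$$

Thus $c\|D_i\|_F\le\|\Pi_i(M(\widetilde U)-M_i)\|_F$.

Expand $b_i$ in (20). Each explicit term after $M_i$ is a scalar of size $O(\rho+\gamma)$ times a matrix covered by (9), with unit vectors chosen from $a_i,e_i,v$. The outer factors have bounded norm, and they and $\Pi_i$ are fixed by the conditioning. A union bound over $i$ gives

$$\|D_i\|_F=O\left((\rho+\gamma)\Big(\frac{\sqrt K}m+\sqrt{\frac\ell m}\Big)\right)+o(\rho)=o(\rho).$$

The last equality follows from (5), which gives $\gamma\sqrt K/m=O(L^{-1/2})=o(\rho)$ and $\gamma\sqrt{\ell/m}=O(\rho^{3/2})$. Consequently, (20) also holds with $M$ on the left. In particular,

$$\|M-M_i\|_F=O(\rho+\gamma)=o(\rho\sqrt{m/\ell}),\qquad \operatorname{tr}M_i/m=1-\widehat\tau+o(\rho). \tag{21}$$

By (19), $\|U_i-I\|_F=O(\rho\sqrt K)=o(\sqrt m)$. So $\operatorname{tr}T/m$ and $\operatorname{tr}M_i/m$ are $1+o(1)$. Then (8) gives

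$$a_i^*Ta_i=1+o(1),\quad a_i^*M_ia_i=1+o(1),\quad a_i^*Tb_i=\sqrt\kappa+o(1),\quad a_i^*Tw=o(\rho).$$

Evaluating (20) at $a_i$, we obtain $a_i^*Ma_i=a_i^*M_ia_i+\kappa p_i-2g_i+o(\rho)$. With (21), this proves (16).

*Step 3: identification of $\widehat\tau$.* By (19) and (21), $M^\circ$ and $M_i^\circ$ equal $H+o_F(\rho m/\sqrt\ell)$. Hence $\|M_i^\circ\|_F\le C\rho m/\sqrt\ell$ for all $i$, with probability tending to 1. Whenever $M_i$ satisfies this bound, (7) gives $\mathbb E[|\zeta_i|\mid M_i]\le C\rho/\sqrt\ell$. By Markov's inequality, $\sum_i|\zeta_i|=o(\rho K)$.

Let $[y]$ denote the point of $[d,c_0\rho]$ nearest to $y$, and put $\delta=(\tau-\widehat\tau)/2$. Optimality in the box means $g_i=[g_i+(a_i^*Ma_i-1)/2]$. Therefore (16) gives

$$g_i=[g_i^0+\delta+\zeta_i/2]+o(\rho). \tag{22}$$

By (19), $|\sum_ih_i|=|\operatorname{tr}D|=o(\rho K)$. The numbers $[g_i^0+\delta]-g_i^0$ all have the same sign. Summing (22), we conclude that

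$$\sum_i\big|[g_i^0+\delta]-g_i^0\big|=o(\rho K),\qquad \sum_i|h_i|=o(\rho K). \tag{23}$$

Every $g_i^0$ is at least $\rho$ below the upper endpoint, so $\delta\le o(\rho)$. If $t<1$, every $g_i^0$ is also at least a fixed multiple of $\rho$ above the lower endpoint, so $\delta=o(\rho)$.

*Step 4: flatness.* Fix $\eta>0$. By (23), the set $J=\{i:|h_i|>\eta\rho\}$ has $o(K)$ elements. Lemma 5(b) yields

$$\|D\|\le\eta\rho\Big\|\sum_iP_i\Big\|+O(\rho)\Big\|\sum_{i\in J}P_i\Big\|\le(C\eta+o(1))\frac{\rho K}m.$$

Since $\eta$ is arbitrary, $\|D\|=o(\rho K/m)=o(\rho m/\ell)$. By Lemma 5(a),

$$\|M-I\|=O(\|D\|+\|V\|+\|R-I\|)=o(\rho m/\ell).$$

Thus $M^\circ$ is flat, and by (21) so is every $M_i^\circ$. Lemmas 4(a,b) and 5(c) give (17) and (18), because $\log(N-K)=\ell+O(1)$. Finally, (17), (22), $\delta\le o(\rho)$, and the choice of $c_0$ give $g_i<c_0\rho$. □

**Theorem 7.** *Consider model (1) under (M1)–(M3). Suppose that $\limsup\Theta<\alpha^2$ for a constant $\alpha\in(0,1)$. Define $\lambda$ by (15), with*

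$$\tau=\frac{\alpha\rho\sqrt{\log N}}{\sqrt{\log N}+\sqrt{\log K}}.$$

*Then, with probability tending to 1, problem (2) has a unique minimizer, its support is $\Gamma$, and for every $\beta\in(0,1]$ the GBCD iterates have support $\Gamma$ from some iteration on.*

*Proof.* Passing to subsequences, we may assume that $\tau/\rho\to t\in[\alpha/2,\alpha]$. Lemma 6 applies with $d=0$ and $\widehat\tau=\tau+o(\rho)$. By (4) and (11),

$$\omega^2\big(\sqrt{2\ell}+\sqrt{2\log K}\big)^2\le\Theta\rho^2.$$

For large $m$, it follows that

$$\omega\sqrt{2\ell}\le\frac{\sqrt\Theta}\alpha\,\tau,\qquad \tau+\omega\sqrt{2\log K}\le\alpha\rho.$$

The first inequality and (18) give $a_j^*Ma_j<1$ for all $j\notin\Gamma$. The second, with (17) and (22), gives

$$g_i\ge(1-\alpha)\rho/2-o(\rho)>0\qquad(i\in\Gamma).$$

Neither endpoint of the box is attained, so $a_i^*Ma_i=1$ on $\Gamma$. Lemma 2 completes the proof. □

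*Remark 8.* Unlike the conditions in [2–5], Theorem 7 applies when the columns indexed by $\Gamma$ are linearly dependent. The waveforms are not recovered: the estimated row norms are $O(\rho)$, while the true ones have order $\sqrt\rho$. Thus $\|\widehat X-X\|_F/\|X\|_F\to1$, although the support is exact. The theorem concerns the eventual support of GBCD and does not exclude wrong indices in earlier iterations. Its perturbation is random rather than adversarial, and its $\lambda$ depends on the model parameters.

## 4. The Converse

In this section, we show that the constant 1 in the recovery condition cannot be raised. We first treat the term $2K\log N/m^2$, which is an obstruction for every number of snapshots. By the *restricted problem* we mean (2) with the rows outside $\Gamma$ fixed at zero.

**Theorem 9.** *Let $A$ be as in (M1), with $K/m\to\infty$, $K<m^2$, and $N\ge2K$. Let $L\ge1$ be arbitrary. Suppose that $(Y,(a_i)_{i\in\Gamma})$ is independent of the other columns, and that $Y$ has a density conditionally on $(a_i)_{i\in\Gamma}$. If*

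$$\liminf\frac{2K\log N}{m^2}>1,$$

*then, for every deterministic sequence $\lambda>0$, the probability that (2) has a minimizer with support $\Gamma$ tends to zero.*

*Proof.* Let $M$ be the matrix of Lemma 1 for the restricted problem, and put $D=M-I$. Then $D\ne0$ almost surely. Indeed, $D=0$ means $R=U(g)^2$ for some $g$ supported in $\Gamma$. If $L<m$, this is impossible because $R$ is singular. If $L\ge m$, it is a null event because $R$ has a density and $K<m^2$.

If a minimizer of (2) has support $\Gamma$, then

$$a_i^*Da_i=0\quad(i\in\Gamma),\qquad a_j^*Da_j\le0\quad(j\notin\Gamma). \tag{24}$$

Let $Q=(m/K)\sum_{i\in\Gamma}P_i$ and $q=\|Q-I\|_F$. Then $\operatorname{tr}Q=m$, and $\|Q-I\|=o(1)$ by (13). The sum $\sum_{i\ne j}\langle P_i^\circ,P_j^\circ\rangle$ is centered and has variance at most $2K^2/m^2$, so $q^2=(1+o(1))m^2/K$.

Condition on $Y$ and $(a_i)_{i\in\Gamma}$, and suppose that these estimates and the equalities in (24) hold. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws $\mathcal{CN}(0,I)$ and $\mathcal{CN}(0,Q)$ of a vector $z$. Since $\operatorname{tr}(QD)=0$, Lemma 4(c) gives $\mathbb P_1(z^*Dz>0)\ge1/36$.

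Under $\mathbb P_1$, the log-likelihood ratio $\log(d\mathbb P_1/d\mathbb P_0)$ has mean $-\log\det Q=(\frac12+o(1))q^2$ and variance $q^2$. Chebyshev's inequality and a change of measure give

$$\mathbb P_0(z^*Dz>0)\ge\Big(\frac1{36}-\frac1{100}\Big)e^{-(1/2+o(1))q^2-10q}\ge N^{-1+\eta}$$

for a fixed $\eta>0$ and large $m$. The $N-K$ inequalities in (24) are conditionally independent. They all hold with probability at most $\exp(-N^\eta/2)$. □

**Theorem 10.** *Assume (M1)–(M3) with equal powers $p_i$, and suppose that*

$$1<\liminf\Theta\le\limsup\Theta<\infty.$$

*Then, for every deterministic sequence $\lambda>0$, the probability that (2) has a minimizer with support $\Gamma$ tends to zero.*

*Proof.* Call this event $\mathcal S$, and suppose that its probability is bounded away from zero along a subsequence. Define $\tau$ by (15). Pass to a further subsequence on which

$$\frac\tau\rho\to t\in[-\infty,\infty],\quad \frac{2K\ell}{m^2}\to\theta,\quad \frac{s\sqrt{2\ell}}\rho\to\nu,\quad \sqrt{\frac{\log K}\ell}\to r.$$

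Then $\Theta\to\theta+(1+r)^2\nu^2$. Theorem 9 forces $\theta\le1$.

*Case $t>1$.* Here $\lambda\ge1+c\rho K/m$ for some $c>0$. Conditional chi-square tail bounds and Lemma 5(a) give

$$\max_{i\in\Gamma}a_i^*Ra_i\le\|S\|\big(1+O(\sqrt{\ell/L})\big)=1+o(\rho K/m)<\lambda^2.$$

By Lemma 1, zero is the only solution of the restricted problem. Hence $\mathbb P(\mathcal S)\to0$.

*Case $t<0$.* For the restricted problem, $U^{-1}Y$ solves the dual problem

$$\max_Z\ \langle Y,Z\rangle-\frac\lambda2\|Z\|_F^2\quad\text{subject to}\quad\|a_i^*Z\|\le1\quad(i\in\Gamma).$$

Adding the optimality inequalities for two values of $\lambda$ shows that $\operatorname{tr}M=\|U^{-1}Y\|_F^2$ is nonincreasing in $\lambda$.

Choose $t'\in(\max\{t,-1\},0)$ and apply Lemma 6 with threshold $t'\rho$. The upper bound of the box is inactive, so the lemma describes the restricted problem and gives $\operatorname{tr}M>m$. Our $\lambda$ is smaller, so it also has $\operatorname{tr}M>m$. By Lemma 4(c), each $j\notin\Gamma$ independently violates $a_j^*Ma_j\le1$ with conditional probability at least $1/36$. Hence $\mathbb P(\mathcal S)\to0$.

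*Case $0\le t\le1$.* We use the notation of Lemma 6 and first prove

$$\min_{i\in\Gamma}\zeta_i\le-\omega\sqrt{2\log K}+o(\rho). \tag{25}$$

Fix $J\subset\Gamma$ of size $\lceil K/\log K\rceil$. Form $H'$ from $H$ by replacing the blocks $(a_i,e_i,x^i)$, $i\in J$, by independent copies.

The matrix $H$ is a sum of terms that each involve at most two independent blocks, counting $W$ as one block. Its orthogonal (Hoeffding) decomposition therefore has components of order at most two. The quantity $\mathbb E\|H-H'\|_F^2$ is twice the total second moment of the components that involve an index of $J$. The source blocks are exchangeable, so

$$\mathbb E\|H-H'\|_F^2\le\frac{4|J|}K\,\mathbb E\|H\|_F^2=o(\rho^2m^2/\ell).$$

For $i\in J$, the matrix $M_i^\circ-H'$ is thus flat, independent of $a_i$, and $o_F(\rho m/\sqrt\ell)$. Lemma 4(a) gives $\zeta_i=a_i^*H'a_i+o(\rho)$. The matrix $H'$ has the law of $H$ and is independent of $(a_i)_{i\in J}$. Lemma 4(b), applied to $-H'$, proves (25).

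Since the upper bound of the box is inactive, $g$ is the unique minimizer over weights on $\Gamma$ with $g_i\ge d$. On $\mathcal S$, the weights of the minimizer of (2) are positive on $\Gamma$ and have zero gradient there. They therefore coincide with $g$. Now (16), (18), and (25) imply

$$\omega\sqrt{2\ell}-o(\rho)\le\widehat\tau\le\rho-\omega\sqrt{2\log K}+o(\rho). \tag{26}$$

Let $u=\lim\omega\sqrt{2\ell}/\rho$, so that $u^2=\nu^2+\theta t^2$. By (26), $(1+r)u\le1$. Also $u\le t$: for $t<1$ this follows from $\widehat\tau=\tau+o(\rho)$, and for $t=1$ from $(1+r)u\le1$. Hence $\nu^2\le(1-\theta)u^2$, and

$$\lim\Theta=\theta+(1+r)^2\nu^2\le\theta+(1-\theta)=1.$$

This contradicts the assumption. □

*Remark 11.* For equal powers $p$, let $\mathrm{SNR}=Kp/(m\sigma^2)$. Then (4) becomes

$$\Theta=\frac{2K\log N}{m^2}\left[1+\left(1+\sqrt{\frac{\log K}{\log N}}\right)^2\left(\frac1{\kappa^2}-1+\frac{K(1+\mathrm{SNR}^{-1})^2}{\kappa^2L}\right)\right].$$

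Setting $\Theta=1$, $\kappa=1$, and $\sigma=0$ gives (3). A perturbation of fixed relative size, a fixed SNR, and a number of snapshots proportional to $K$ each cost only a constant factor in the number $m^2/(2\log N)$ of sources.

## 5. DOA Estimation with a Sparse Array

In this section, we show that recovery with $K>m$ also occurs on a deterministic linear array. Assumptions (M1)–(M3) are not used.

Let $m-1$ be a prime power and $N=m^2-m+1$. By Singer's theorem [16], there are integers $d_1,\dots,d_m$ whose differences $d_k-d_l$, $k\ne l$, represent every nonzero residue modulo $N$ exactly once. Place the sensors at these multiples of half a wavelength. On the grid of directions with cosines $2j/N$, $|j|\le(N-1)/2$, the steering vectors are

$$a_j=m^{-1/2}\big(e^{2\pi\mathrm i\,d_kj/N}\big)_{k=1}^m.$$

Summing over the differences gives $|a_i^*a_j|^2=\mu:=(m-1)/m^2$ for $i\ne j$.

**Theorem 12.** *For this array, fix any nonempty $\Gamma$ and any powers $p_i>0$. For every sufficiently large $\sigma$, there is a $\lambda$ such that $\Gamma$ is recovered whenever $YY^*$ is sufficiently close to $\sigma^2I+\sum_{i\in\Gamma}p_iP_i$.*

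*Proof.* Divide $Y$ and $\lambda$ by $\sigma$, and first take $R=I+\delta\sum_ip_iP_i$ with $\delta=\sigma^{-2}$. Fix $0<\tau<\min_ip_i$. Put

$$\eta=\tau\big(1+(K-1)\mu\big),\qquad \lambda=1+\frac{\delta\eta}2,\qquad g_i=\frac{\delta h_i}2\quad(i\in\Gamma).$$

The function $\Phi_j(\delta,h)=(a_j^*M(U(g))a_j-1)/\delta$ extends analytically to $\delta=0$, with

$$\Phi_j(0,h)=\sum_{i\in\Gamma}|a_j^*a_i|^2(p_i-h_i)-\eta.$$

At $h_i=p_i-\tau>0$, this equals $0$ for $j\in\Gamma$ and $-\tau(1-\mu)<0$ for $j\notin\Gamma$. The Jacobian of $(\Phi_i)_{i\in\Gamma}$ in $h$ is the negative of

$$(1-\mu)I+\mu\mathbf 1\mathbf 1^{\mathsf T}.$$

This is the Gram matrix of the $P_i$, and it is positive definite. For small $\delta$, the implicit function theorem gives positive weights satisfying the hypotheses of Lemma 2. For such a fixed $\delta$, a second application with $R$ as the parameter shows that these hypotheses persist for all nearby $R$. □

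For independent Gaussian sources in white noise of this strength, the closeness condition holds with probability tending to 1 as $L\to\infty$, provided that $E$ is sufficiently small. For example, 12 sensors then identify any prescribed subset of 133 grid directions.

## 6. Conclusion

For random measurement matrices and independent Gaussian sources of comparable powers, with many more sources and snapshots than sensors, $\ell_{2,1}$ regularization and GBCD recover supports of size up to order $m^2/\log N$ under random total perturbations. For equal powers, the threshold is exactly $\Theta=1$. The range $L=O(m)$, unbounded power ratios, and the number of GBCD iterations remain open.
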